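# Deterministic Computation of Smith Forms of Sparse Matrices Modulo Prime Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for the Smith normal form, with unimodular multipliers, of an $n\times n$ matrix over $\mathbb Z/p^e\mathbb Z$ that has $\tilde O(n)$ nonzero entries. It takes $\tilde O(e^5n^{\omega-\delta}\log p)$ bit operations, where $2<\omega\le3$ is a matrix multiplication exponent and
$$\delta=\frac{(\omega-2)^3}{(\omega-1)^2+1}>0 .$$
The exponent of $n$ is $2.8$ with classical multiplication and is below $2.354$ for $\omega=2.371339$. It depends neither on $e$ nor on the number of nontrivial invariant factors. The algorithm also applies to integer black-boxes that can be evaluated, along with their transposes, modulo high powers of $p$.

By comparison, the Monte Carlo algorithm of Elsheikh, Giesbrecht, Novocin and Saunders is cubic in the worst case. A recent algorithm of Giesbrecht is faster than ours, but is Monte Carlo and treats only $e=2$.

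## 1 Introduction

This paper concerns the Smith form of a sparse matrix over $\mathbb Z_{p^e}=\mathbb Z/p^e\mathbb Z$, for a prime $p$. This is the local step in computing the torsion of a homology group, or the structure of an Abelian group given by sparse relations.

Elimination solves the problem deterministically with $\tilde O(n^\omega)$ ring operations (Storjohann, 2000), whatever the sparsity. Elsheikh, Giesbrecht, Novocin and Saunders (2012) gave a Monte Carlo black-box algorithm. For fixed $p$ and $e$, it takes time $\tilde O(\ell k(k^{\omega-2}+\mu))$. Here $\mu$ is the cost of a matrix-vector product, $\ell$ bounds the number of nonzero invariant factors, and $k$ counts those that are neither $0$ nor $1$. For $\mu=\tilde O(n)$ this is cubic when $k$ is proportional to $n$.

Giesbrecht (2026) went below $n^\omega$ for $e=2$. His Monte Carlo algorithm finds the multiplicities of the invariant factors with $\tilde O(n^{3-1/(\omega-1)})$ operations.

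The fast sparse methods over finite fields are randomized too (Wiedemann, 1986; Eberly et al., 2007; Casacuberta and Kyng, 2022). They rely on random preconditioners to make Krylov matrices nonsingular. We know of no published deterministic algorithm for sparse Smith forms over $\mathbb Z_{p^e}$ with an exponent below $\omega$.

**Definition 1.** A *Smith decomposition* of $A\in\mathbb Z_{p^e}^{n\times n}$ is an identity $AV=US$ in which $U,V$ are unimodular and
$$S=\operatorname{diag}(I_{r_0},\,pI_{r_1},\dots,p^{e-1}I_{r_{e-1}},\,0).$$

**Definition 2.** An integer matrix $A$ has a *black-box of cost* $\mu\ge n$ if, for every $\rho\ge e$, the products $Ax$ and $A^Tx$ modulo $p^\rho$ can be computed with $\tilde O(\mu\rho\log p)$ bit operations.

A matrix over $\mathbb Z_{p^e}$ given by at most $\mu$ nonzero entries has such a black-box, obtained by lifting its entries to $[0,p^e)$.

**Our Contribution.** For $n\le\mu\le n^{\omega-1}$, we compute a Smith decomposition deterministically with
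$$\tilde O\!\left(e^5\,n^\omega\Big(\frac{\mu}{n^{\omega-1}}\Big)^{\tau}\log p\right)\ \text{bit operations},\qquad \tau=\frac{(\omega-2)^2}{(\omega-1)^2+1}\tag{1}$$
(Theorem 15). Relative to the theorem of Elsheikh et al., this removes the randomness and the dependence on $k$, and it supplies the multipliers.

For $\mu=\tilde O(n)$, the exponent $\omega-\delta$ is below $\omega$ for every $\omega>2$. It is below $2.354$ with the bound on $\omega$ of Alman et al. (2025). The bound $9/4$ announced by OpenAI (2026) would bring it below $2.244$.

The result has three limitations. The randomized algorithms above remain faster when $k$ is small or $e\le2$. Definition 2 asks for more than a black-box modulo $p^e$ alone. Finally, we claim no saving in memory.

As in Giesbrecht (2026), we eliminate a unimodular block and divide the Schur complement by $p$. Repeating this step with nested black-boxes would multiply the cost at each power of $p$. We instead treat all powers of $p$ with one block Krylov sequence, computed to high $p$-adic precision. There are three ingredients.

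- A bidiagonal preconditioner is built deterministically as pivots are found.
- A scaling by powers of $p$ turns the resulting ill-conditioned block Hankel system into a unimodular one.
- A divided difference formula produces columns of the Schur complement with no dense matrix products after preprocessing.

The Krylov–Hankel factorization with sparse projections is due to Eberly et al. (2007). Paying for Krylov depth with precision follows the real solver of Peng and Vempala (2021). Casacuberta and Kyng (2022) combine a formula for the Hankel inverse with Horner's rule, at the price of a dense rectangular product that our precision would make too expensive.

**Notation.** We fix $2<\omega\le3$ such that $s\times s$ matrices of $\rho$-bit integers can be multiplied with $\tilde O(s^\omega\rho)$ bit operations. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $e$ and $\log p$. For index lists $I,J$, the corresponding submatrix is $X[I,J]$, and a colon stands for all indices. The lower shift matrix of any order is $Z$.

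Let $\mathsf R$ be the smallest unramified extension of the $p$-adic integers whose residue field $\mathsf K$ has more than $n$ elements. Its degree is $O(\log n)$. If $p\le n$, we find a defining polynomial by searching at most $n^2$ candidates. A matrix is *integral* if its entries lie in $\mathsf R$. We count *steps* of $\tilde O(\log p)$ bit operations, so an operation in $\mathsf R/p^\rho$ takes $\tilde O(\rho)$ steps.

**Roadmap.** Section 2 constructs the preconditioner over $\mathsf K$. Section 3 develops the $p$-adic computations and then gives the algorithm. Section 4 lists the questions that remain.

## 2 Deterministic conditioning over $\mathsf K$

Throughout this section, $s\le n$ is a block size and all matrices are over $\mathsf K$.

### 2.1 Structured matrices

A matrix $X$ is determined by $\nabla X=X-ZXZ^T$, whose rank is the *displacement rank* of $X$. We call $X$ *$\alpha$-structured* when we hold a factorization of $\nabla X$ with inner dimension $O(\alpha)$.

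We use four known facts. Their algorithms are deterministic, and $\omega$ enters them only through matrix products.

- **(F1)** A nonsingular block Hankel system with $j\times j$ blocks of order $s$ and $O(s)$ right-hand sides can be solved in $\tilde O(js^\omega)$ steps (Labahn, Choi and Cabay, 1990; Giorgi, Jeannerod and Villard, 2003; see Casacuberta and Kyng, 2022, §2.4). Multiplying a block Hankel matrix by $O(s)$ vectors is a polynomial matrix product and has the same cost.
- **(F2)** Let $\alpha=O(N)$. An $\alpha$-structured matrix with dimensions $O(N)$, or its transpose, can be applied to $O(\alpha)$ vectors in $\tilde O(N\alpha^{\omega-1})$ steps (Bostan et al., 2017, Theorem 1).
- **(F3)** The inverse of a matrix of displacement rank $\alpha$ has displacement rank $O(\alpha)$ (Kailath, Kung and Morf, 1979).
- **(F4)** For an $N\times w$ matrix with $w=O(N)$, elimination takes $\tilde O(Nw^{\omega-1})$ steps. It finds a nonsingular submatrix of maximal order, ordered so that its leading minors are nonzero (Ibarra, Moran and Hui, 1982). The characteristic polynomial of a matrix of order $j$ takes $\tilde O(j^\omega)$ steps (Keller-Gehrig, 1985).

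If $\epsilon$ is the last unit vector, then
$$\nabla(XY)=(\nabla X)Y+ZXZ^T\,\nabla Y-ZX\epsilon\epsilon^TYZ^T .$$
Hence sums, products and contiguous submatrices of $\alpha$-structured matrices cost $\tilde O(N\alpha^{\omega-1})$ steps. After each such operation we shorten the factorization to minimal length by elimination. In a long computation it therefore suffices to bound the displacement ranks uniformly. One such bound is
$$\operatorname{rank}\nabla X\le1+\operatorname{rank}(ZX-XZ),\tag{2}$$
which follows from $\nabla X=X(I-ZZ^T)-(ZX-XZ)Z^T$.

**Lemma 3.** *Let $H,H'$ be block Hankel matrices with $j\times j$ blocks of order $s$, where $j\le s$ and $H$ is nonsingular. In $\tilde O(js^\omega)$ steps we can find a diagonal $D\in\mathsf K^{s\times s}$ such that $H'+H(I_j\otimes D)$ is nonsingular.*

*Proof.* Put $X=H^{-1}H'$, and let $Z_s=Z\otimes I_s$ be the block shift. Then
$$H(X-Z_sXZ_s^T)=(H'-Z_s^TH'Z_s^T)+(Z_s^TH-HZ_s)XZ_s^T .$$
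Each bracket on the right vanishes outside one block row and one block column. So (F1) yields a factorization of $X-Z_sXZ_s^T$ of length $4s$.

Reorder the indices into $s$ groups of $j$, according to their position within a block. Then $I_j\otimes D$ becomes $D\otimes I_j$, and $Z_s$ becomes $Z$ with $s-1$ entries deleted. After we compute $O(s)$ rows and columns of $X$ to account for those entries, $X$ is $s$-structured.

We run the recursive inversion of Morf (1980) and Bitmead and Anderson (1980), choosing $D$ along the way. A call receives a matrix $Y$ indexed by consecutive groups. It returns a diagonal matrix $\mathcal D$, constant on each group, together with $(Y+\mathcal D)^{-1}$.

- For a single group, compute $\det(Y+xI)$. This polynomial is monic of degree $j$, so one of any $j+1$ field elements is not a root. Choose it and invert.
- Otherwise, split the groups into halves. Recurse on $Y_{11}$ and then on $Y_{22}-Y_{21}(Y_{11}+\mathcal D_1)^{-1}Y_{12}$. Assemble the inverse by the block formula.

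Suppose a call has index set $T$, and $T_0$ is the set of all earlier indices. Its input is
$$X[T,T]-X[T,T_0]\,\big(X[T_0,T_0]+\mathcal D_0\big)^{-1}X[T_0,T],$$
where $\mathcal D_0$ holds the earlier choices. A diagonal matrix with at most $s$ constant runs has displacement rank at most $s$. By (F3), every input and output therefore has displacement rank $O(s)$, with an absolute constant.

Calls of order above $2s$ thus cost $\tilde O(js^\omega)$ at each depth of the recursion. We perform the smaller calls densely. There are $O(j)$ maximal such calls, and each costs $\tilde O(s^\omega)$ because $j\le s$. ∎

### 2.2 Adding one block

For $M$ of order $js$, let $E$ be the last $s$ columns of the identity, and write
$$\mathcal K(M,G)=[G,MG,\dots,M^{j-1}G],\qquad \mathcal K'(M,G')=\mathcal K(M^T,G'^T)^T .$$
Take diagonal matrices $D_a,D_a'$ of order $s$, for $1\le a<j$. Let $Q^{-1}$ be the identity with $-D_a$ added in block $(a,a+1)$. Let $P^{-1}$ be the identity with $-D'_a$ added in block $(a+1,a)$. By substitution, $P$, $Q$ and their transposes can be applied to a vector with $O(js)$ operations.

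**Definition 4.** These diagonal matrices form a *conditioner* for a nonsingular $\Delta$ if $\mathcal K(M,E)$ and $\mathcal K'(M,E^T)$ are nonsingular for $M=P\Delta Q$.

For $j=1$ the empty list is a conditioner. Now suppose that $\Delta$ has a conditioner, and consider a matrix
$$\widehat\Delta=\begin{pmatrix}\Delta&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{pmatrix}$$
of order $(j+u)s$, where $j+u\le s$. We assume that its leading submatrices of orders $(j+1)s,\dots,(j+u)s$ are nonsingular. Put $C=P\Delta_{12}$ and $C'=\Delta_{21}Q$. The *moments* of $\widehat\Delta$ are $\Delta_{22}$ and the matrices
$$E^TM^aE,\qquad E^TM^aC,\qquad C'M^aE\qquad(0\le a\le2j).$$

**Lemma 5.** *If $u=1$, the conditioner can be extended to $\widehat\Delta$ from the moments in $\tilde O(js^\omega)$ steps.*

*Proof.* With new diagonal matrices $D,D'$, the conditioned matrix is
$$M^+=\begin{pmatrix}M&G\\G'&*\end{pmatrix},\qquad G=C+MED,\qquad G'=C'+D'E^TM .$$
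Let $E^+$ be the last $s$ columns of the enlarged identity, and write $(M^+)^aE^+=\binom{x_a}{y_a}$. Then $x_0=0$, $y_0=I$ and $x_{a+1}=Mx_a+Gy_a$. So $[x_1,\dots,x_j]$ is $\mathcal K(M,G)$ times a block unitriangular matrix. Hence $\mathcal K(M^+,E^+)$ is nonsingular exactly when $\mathcal K(M,G)$ is. (This is the classical invariance of controllability under state feedback.)

The matrix $H=(E^TM^{a+b+1}E)_{0\le a,b<j}=\mathcal K'(M,E^T)\,M\,\mathcal K(M,E)$ is nonsingular, and
$$\mathcal K'(M,E^T)\,\mathcal K(M,G)=(E^TM^{a+b}C)_{0\le a,b<j}+H(I_j\otimes D).$$
Lemma 3 supplies a suitable $D$, independently of $D'$. The transposed argument supplies $D'$. ∎

### 2.3 Adding many blocks

In Section 3 the moments will be expensive to obtain. We therefore need one set of moments to serve for many blocks.

**Lemma 6.** *Let $s\le\alpha=O(N)$. Let $M$ have order $N$, with $M-Z$ given as a product of inner dimension $O(\alpha)$. If $R$ has $O(\alpha)$ rows and $X$ has $s$ columns, then all $RM^aX$ with $0\le a\le2N/s$ can be computed in $\tilde O(N\alpha^{\omega-1})$ steps.*

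*Proof.* Choose powers of two $q,b$ with $qs=O(\alpha)$, $b\alpha=O(N)$ and $qb>2N/s$. Every power of $M$ commutes with $M$, so it has displacement rank $O(\alpha)$ by (2). Repeated squaring and doubling, as in Keller-Gehrig (1985), give the $O(\alpha)$ columns of
$$X'=[X,M^bX,\dots,M^{(q-1)b}X].$$

For each row $r$ of $R$ in turn, list the rows $rM^{c-1},\dots,rM,r$, and call the resulting matrix $R_c$. Then $ZR_c-R_cM$ has $O(\alpha)$ nonzero rows. By (2), $R_c$ has displacement rank $O(\alpha)$. Moreover,
$$R_{2c}=\Big(I\otimes\tbinom{I_c}{0}\Big)R_cM^c+\Big(I\otimes\tbinom{0}{I_c}\Big)R_c .$$
The two Kronecker products consist of $O(\alpha)$ diagonal runs of ones, so they are $\alpha$-structured. We thus obtain $R_b$ with $O(\log N)$ structured operations. The product $R_bX'$ contains all the required entries. ∎

**Lemma 7.** *For every $u$ with $j+u\le s$, the conditioner can be extended to $\widehat\Delta$ from the moments in $\tilde O\big((j+u)s\,(us)^{\omega-1}\big)$ steps.*

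*Proof.* For $u=1$ use Lemma 5. Otherwise, recurse on the first $u_1=\lceil u/2\rceil$ new blocks, whose moments are submatrices of those given. Then update the moments and recurse on the remaining blocks. It suffices to perform one update within the stated bound, since $\omega-1>1$. Put $\alpha=us$.

The updated matrices $M^+,C^+,C'^+$ are blocks of
$$\widehat P\begin{pmatrix}M&C\\C'&\Delta_{22}\end{pmatrix}\widehat Q .\tag{3}$$
Here $\widehat P,\widehat Q$ are built from the newly chosen diagonal matrices alone. They differ from the identity only within the principal submatrix on blocks $j,\dots,j+u_1$.

Conjugate (3) by $\operatorname{diag}(\mathcal K,I)$, where $\mathcal K=\mathcal K(M,E)$. This acts only on the first $j$ blocks, so it does not change the updated moments. All the conjugated data can be found from the old moments.

- The matrices $E^T\mathcal K$ and $C'\mathcal K$ consist of moments, and $\mathcal K^{-1}E$ is the first block column of the identity.
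- The matrix $\mathcal K^{-1}M\mathcal K$ is the block shift with last block column $\mathcal K^{-1}M^jE$.
- The matrix $\mathcal K^{-1}[M^jE,\,C]$ solves the block Hankel system with matrix $(E^TM^{a+b}E)_{a,b<j}$ and right-hand side $(E^TM^a[M^jE,\,C])_{a<j}$. This costs $\tilde O(ujs^\omega)$ steps by (F1).

After conjugation, $\widehat P$ and $\widehat Q$ are the identity plus explicit products of inner dimension $O(\alpha)$. The middle factor is a block shift plus such a product. Hence we obtain the conjugated $C^+$ and $C'^+$ explicitly. After reordering the indices, the conjugated $M^+$ is $Z$ plus an explicit product of inner dimension $O(\alpha)$.

Lemma 6 now gives the updated moments. We apply it to this matrix, and to its transpose with the indices reversed. The new corner is a submatrix of $\Delta_{22}$. ∎

## 3 Smith form over $\mathbb Z_{p^e}$

We select pivots of valuation $0$, then of valuation $1$, and so on, without ever modifying the entries of $A$. Sections 3.1–3.3 show how to examine the Schur complement of the pivots found so far. Section 3.4 uses this to find more pivots. Throughout, $A$ is an integer matrix of order $O(n)$ with a black-box of cost $O(\mu)$.

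### 3.1 Graded pivots

Let $I=(I_0,\dots,I_t)$ and $J=(J_0,\dots,J_t)$ be lists of rows and columns, where $t<e$ and $|I_i|=|J_i|=j_is$. We allow $j_i=0$. Write $I_{<i}=(I_0,\dots,I_{i-1})$, define $J_{<i}$ likewise, and set
$$B_i=A[I_{<i},J_{<i}],\qquad A_i=A-A[:,J_{<i}]\,B_i^{-1}A[I_{<i},:].$$

**Definition 8.** The pair $(I,J)$ is a *graded pivot* if, for every $i\le t$, the matrix $p^{-i}A_i$ is integral, the matrix $\Delta_i=p^{-i}A_i[I_i,J_i]$ is unimodular, and a conditioner for $\Delta_i\bmod p$ is known.

Put $B=A[I,J]$ and $A_*=A-A[:,J]B^{-1}A[I,:]$. Block elimination gives
$$A=\Lambda\operatorname{diag}(p^i\Delta_i)\,\Lambda'+A_* .\tag{4}$$
The block columns $A_i[:,J_i](p^i\Delta_i)^{-1}$ of $\Lambda$ are integral, as are the block rows $(p^i\Delta_i)^{-1}A_i[I_i,:]$ of $\Lambda'$. The matrices $\Lambda[I,:]$ and $\Lambda'[:,J]$ are block lower and upper unitriangular. Also, $A_*$ vanishes on the rows $I$ and on the columns $J$. Consequently
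$$A[:,J]B^{-1}\ \text{ and }\ B^{-1}A[I,:]\ \text{ are integral},\tag{5}$$
and the same holds for each $B_i$ with its own rows and columns.

Lift the conditioners to $\mathsf R$, obtaining $P_i,Q_i$, and put $M_i=P_i\Delta_iQ_i$. Let $E_i$ be the last $s$ columns of the identity of order $j_is$, and let $v$ be these matrices stacked vertically. Define
$$P=\operatorname{diag}(p^iP_i),\qquad Q=\operatorname{diag}(p^iQ_i),\qquad M=PBQ .$$
Applying $M$ or $M^T$ to a vector modulo $p^\rho$ takes $\tilde O(\mu\rho)$ steps.

**Lemma 9.** *There is a matrix $T\equiv I\pmod p$ such that $T^{-1}MT=\operatorname{diag}(p^{3i}\widetilde M_i)$, where $\widetilde M_i\equiv M_i\pmod p$.*

*Proof.* By (4), $M=\Lambda_1\Omega\Lambda_2$, where
$$\Omega=\operatorname{diag}(p^{3i}M_i),\qquad\Lambda_1=P\Lambda[I,:]P^{-1},\qquad\Lambda_2=Q^{-1}\Lambda'[:,J]Q .$$
The scaling makes $\Lambda_1\equiv\Lambda_2\equiv I\pmod p$. Conjugation by $\Lambda_1$ gives $\Omega W$ with $W\equiv I$. We split every matrix of this form, by induction on the number of nonempty blocks.

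Divide by the power of $p$ in the first nonempty block, and partition the result after that block as $(N_{ab})_{a,b=1,2}$. Then $N_{11}$ is unimodular and the other three blocks vanish modulo $p$. The map
$$X\mapsto N_{11}^{-1}(XN_{21}X+XN_{22}-N_{12})$$
is a contraction on the matrices divisible by $p$. Let $X$ be its fixed point. Conjugation by $\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)$ clears the upper right block. The diagonal blocks become $N_1=N_{11}-XN_{21}$ and $N_2=N_{22}+N_{21}X$.

Similarly, $X'\mapsto(N_{21}+N_2X')N_1^{-1}$ has a fixed point divisible by $p$. Conjugation by $\left(\begin{smallmatrix}I&0\\X'&I\end{smallmatrix}\right)$ then clears the lower left block.

Finally, $N_2$ is the trailing part of the rescaled $\Omega$ times $W_{22}+W_{21}X\equiv I$. So the induction applies to it. ∎

The matrix $T$ is used only in proofs. *Component $i$* of a vector $z$ means block $i$ of $T^{-1}z$. For integral $z$, it agrees with block $i$ of $z$ modulo $p$.

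For a polynomial $G=\sum G_ax^a$ with $s\times s$ coefficients, write $v\circ G=\sum M^avG_a$. Note that $v\circ(FG)=(v\circ F)\circ G$. Set
$$m_i=\sum_{\nu<i}j_\nu,\qquad m=m_{t+1},\qquad\phi_i=\sum_{\nu<i}3\nu j_\nu,\qquad\kappa=3em,\qquad L=4\kappa .$$
We assume $m\ge1$. Then $\phi_i+3ia\le\kappa$ for $a\le j_i$. Every statement below about $(M,v)$ has a transposed version about $(v^T,M)$, whose objects we mark with a prime.

**Lemma 10.** *For $0\le i\le t+1$, the following hold.*

*(i) There are a monic integral $F_i$ of degree $m_i$ and a unimodular $\Gamma_i$ such that $p^{-\phi_i}(v\circ F_i)$ is integral. Its components $\nu<i$ are zero, and its components $\nu\ge i$ are congruent to $E_\nu\Gamma_i$ modulo $p$.*

*(ii) The components $\nu<i$ of $[v,Mv,\dots,M^{m_i-1}v]$ form a nonsingular matrix $\mathcal K_i$, and $p^\kappa\mathcal K_i^{-1}$ is integral.*

*Proof.* (i) Start with $F_0=\Gamma_0=I$. If $j_i=0$, keep $F_{i+1}=F_i$ and $\Gamma_{i+1}=\Gamma_i$.

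Otherwise, let $y$ be component $i$ of $p^{-\phi_i}(v\circ F_i)$. The matrix $\mathcal K(\widetilde M_i,y)$ is unimodular by Definition 4. So some monic integral $G$ of degree $j_i$ satisfies $\sum_a\widetilde M_i^ayG_a=0$. Its block companion matrix is similar to $\widetilde M_i$, so $G_0$ is unimodular. Take
$$F_{i+1}(x)=F_i(x)\,p^{3ij_i}G(x/p^{3i}),\qquad\Gamma_{i+1}=\Gamma_iG_0 .$$
Component $i$ now vanishes. On a later component, $p^{-3i}M$ is zero modulo $p$, so only $G_0$ contributes modulo $p$.

(ii) Consider the columns $p^{-\phi_\nu-3\nu a}M^a(v\circ F_\nu)$ for $\nu<i$ and $a<j_\nu$. By (i), their components below $i$ form a block triangular unimodular matrix. That matrix is $\mathcal K_i$ times a matrix whose denominators divide $p^\kappa$. ∎

### 3.2 Solving the block Hankel system

Let $h_a=v^TM^{L+a}v$ and $H_i=(h_{a+b})_{0\le a,b<m_i}$, and put $H=H_{t+1}$. The shift by $L$ separates the components far enough for us to approximate the $F_i$.

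For $i\le t$, call a monic integral polynomial $G_i=\sum_bG_{i,b}x^b$ of degree $m_i$ *admissible* if
$$G_i\equiv F_i\pmod{p^{\kappa+1}}\qquad\text{and}\qquad\sum_bh_{a+b}G_{i,b}\equiv0\pmod{p^{3iL}}\quad(0\le a<m_i).\tag{6}$$

**Lemma 11.** *Let $G_i$ be admissible and $0\le a\le3\kappa$. Then*
$$z_{i,a}=p^{-\phi_i-3ia}M^a(v\circ G_i)$$
*is integral. Modulo $p$, its block $i$ is $M_i^aE_i\Gamma_i$ and its earlier blocks vanish. If $a\ge1$, its later blocks vanish modulo $p$ as well.*

*Proof.* For components $\nu\ge i$, use the first congruence in (6) and Lemma 10(i).

The components $\nu\ge i$ of $M^L(v\circ G_i)$ are divisible by $p^{3iL}$. By the second congruence in (6), so is the product of $\mathcal K'_i$ with the components $\nu<i$. The latter components are therefore divisible by $p^{3iL-\kappa}$, by the transposed Lemma 10(ii).

Thus, for $\nu<i$, component $\nu$ of $v\circ G_i$ has valuation at least $3(i-\nu)L-\kappa$. The same component of $z_{i,a}$ has valuation at least
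$$3(i-\nu)(L-a)-\kappa-\phi_i\ \ge\ 3\kappa-2\kappa>0 .\qquad∎$$

**Lemma 12.** *The matrix $H$ is nonsingular, and $p^{3eL}H^{-1}$ is integral. In*
$$\tilde O(e^3m^2s\mu+e^4m^2s^\omega)$$
*steps we can compute admissible $G_i,G'_i$ for all $i\le t$. Within the same bound we can compute $F=F_{t+1}$ and the last block row of $H^{-1}$, to any absolute precision $O(eL)$.*

*Proof.* We work to precision $\rho=O(eL)=O(e^2m)$. Computing $h_0,\dots,h_{2m-1}$ takes $O(Ls)$ products by $M$, which accounts for the first term.

If $m_i=0$, take $G_i=G_i'=I$. Otherwise, suppose that admissible $G_\nu,G'_\nu$ are known for all $\nu<i$, where $i\le t+1$. Define
$$\mathcal G=\big(z'_{\nu,\,2\kappa+a}\;z_{\nu',\,2\kappa+b}\big),\qquad \nu,\nu'<i,\quad a<j_\nu,\quad b<j_{\nu'} .$$
By Lemma 11, $\mathcal G$ is integral and is block diagonal modulo $p$. Its diagonal blocks are congruent to the block Hankel matrices $(\Gamma'_\nu E_\nu^TM_\nu^{L+a+b}E_\nu\Gamma_\nu)_{a,b}$. These are nonsingular modulo $p$ by Definition 4, so $\mathcal G$ is unimodular.

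Let $\Phi$ and $\Phi'$ be the unitriangular coefficient matrices of the polynomials $x^aG_\nu$ and $x^aG'_\nu$. Then
$$\Phi'H_i\Phi=\Psi\mathcal G\Psi,\qquad\Psi=\operatorname{diag}\big(p^{\phi_\nu+3\nu(2\kappa+a)}I_s\big).\tag{7}$$
It follows that $H_i$ is nonsingular and that $p^{3(i-1)L+2\kappa}H_i^{-1}$ is integral.

*Solving with $H_i$.* For $\nu\le\nu'$, the block entry of $\mathcal G$ equals
$$p^{3(\nu'-\nu)a}\;z'_{\nu,\,2\kappa}\;z_{\nu',\,2\kappa+a+b}.$$
The last two factors are integral, because $a+b\le\kappa$. So the $(\nu,\nu')$ part of $\mathcal G$ is an integral diagonal matrix times an integral block Hankel matrix. The case $\nu>\nu'$ is symmetric.

Each of these at most $e^2$ Hankel matrices comes from the $h_a$ by two polynomial matrix products and exact divisions by powers of $p$. We compute each of them only once. A product of $\mathcal G$ by $s$ vectors modulo $p^r$ then takes $\tilde O(ems^\omega r)$ steps.

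Modulo $p$, we solve systems with $\mathcal G$ by (F1). Modulo $p^r$, we use the lifting of Dixon (1982) in its recursive form: solve to half the precision, form the residual, divide it by that power of $p$, and solve again. By (7), a system with $H_i$ or $H_i^T$ and $s$ integral right-hand sides can therefore be solved to absolute precision $O(eL)$ in $\tilde O(ems^\omega\rho)=\tilde O(e^3m^2s^\omega)$ steps.

*The next polynomial.* Let $i\le t$, and let $G$ be the monic polynomial of degree $m_i$ with $\sum_bh_{a+b}G_b=0$ for all $a<m_i$. By Lemma 10(i), $F_i$ satisfies these equations modulo $p^{3iL}$. The bound on $H_i^{-1}$ gives $G\equiv F_i\pmod{p^{3L-2\kappa}}$. Hence $G$ is integral, and its truncation modulo $p^{3iL}$ is admissible. We take this truncation as $G_i$, and find $G_i'$ by transposition. Later stages use these truncations as exact data, so rounding errors do not accumulate.

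Finally, $v\circ F=0$. So the lower coefficients of $F$ solve the system with matrix $H$ and right-hand side $-(h_{m+a})_{a<m}$. One transposed solve gives the last block row of $H^{-1}$. There are $O(e)$ solves in all. ∎

### 3.3 Access to the Schur complement

Let $(\Theta_0,\dots,\Theta_{m-1})$ be the last block row of $H^{-1}$, and put
$$\Theta(x)=x^{L-1}\sum_a\Theta_ax^a,\qquad Y(x)=F(x)\Theta(x)=\sum_aY_ax^a .$$
To *prepare* a graded pivot is to run Lemma 12 and then compute $Y$ to absolute precision $e$. This fits within the bound of that lemma.

**Lemma 13.** *We have*
$$M^{-1}=\sum_{a,b\ge0}M^av\,Y_{a+b+1}\,v^TM^b .\tag{8}$$
*For a prepared pivot and any list $J^*$ of at most $s$ columns, the matrices $B^{-1}A[I,J^*]$ and $A_*[:,J^*]$ can be computed modulo $p^e$ in $\tilde O(e^3m^2s\mu)$ steps.*

*Proof.* Write $F=\sum f_ax^a$ and $\mathcal K=[v,\dots,M^{m-1}v]$. Let $\xi_0,\dots,\xi_{m-1}$ be the block rows of $\mathcal K^{-1}$, and put $\xi=\xi_{m-1}$. Since $\mathcal K^{-1}M\mathcal K$ is the block companion matrix of $F$, we have $\xi_{a-1}=\xi_aM+f_a\xi$. Therefore
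$$I=\sum_aM^av\,\xi_a=\sum_{a,b}M^av\,f_{a+b+1}\,\xi M^b .\tag{9}$$
From $H=\mathcal K'(M,v^T)M^L\mathcal K$ we get $\xi M^{-1}=\sum_a\Theta_av^TM^{L-1+a}$.

For $X(x,y)=\sum X_{ab}x^ay^b$, write $\langle X\rangle=\sum M^avX_{ab}v^TM^b$. Multiplying (9) on the right by $M^{-1}$ gives
$$M^{-1}=\Big\langle\frac{F(x)-F(y)}{x-y}\,\Theta(y)\Big\rangle .$$
Since $v\circ F=0$, we have $\langle F(x)X\rangle=0$ for every polynomial $X$. We may thus add $F(x)\frac{\Theta(x)-\Theta(y)}{x-y}$ inside the brackets. The sum is $\frac{Y(x)-Y(y)}{x-y}$, which proves (8).

Put $C=PA[I,J^*]$. Start from $W_a=0$ and $X_a=0$ at $a=L+2m$, and run the recurrences
$$W_a=Y_{a+1}v^T+W_{a+1}M,\qquad X_a=v\,(W_aC)+MX_{a+1}$$
down to $a=0$. By (8), $X_0=M^{-1}C$, so $QX_0=B^{-1}A[I,J^*]$. One further product by $A$ gives $A_*[:,J^*]$.

Products by $v$ and $v^T$ merely copy blocks. The products $W_{a+1}M$ and $W_aC$ use the transposed black-box. Each of the $O(L)$ iterations thus costs $O(s)$ black-box products. All factors other than $Y$ are integral, and the denominators of $Y$ divide $p^{3eL}$. So precision $O(eL)$ suffices. ∎

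**Lemma 14.** *Suppose the pivot is prepared and $j_t\ge1$. Let $I^*,J^*$ be lists of $O(w)$ new rows and columns, where $s\le w\le n$, and let $\bar A=p^{-t}A_t\bmod p$. Then the matrices*
$$E_t^TM_t^aE_t,\qquad\bar A[I^*,J_t]\,Q_tM_t^aE_t,\qquad E_t^TM_t^aP_t\,\bar A[I_t,J^*]\qquad(0\le a\le2j_t)$$
*can be computed modulo $p$ in $\tilde O(em^2s\mu+nw^{\omega-1})$ steps.*

*Proof.* Compute the $z_{t,a}$ modulo $p^{2t+1}$. This takes $O(ms)$ products by $M$ at precision $O(em)$. By Lemma 11, their last $s$ rows give $E_t^TM_t^aE_t\Gamma_t$ modulo $p$. The case $a=0$ gives $\Gamma_t$ modulo $p$.

Put $y=p^{-t}Qz_{t,a}$. Its block $t$, say $y_t$, is congruent to $Q_tM_t^aE_t\Gamma_t$. Also $By=p^{2t}P^{-1}z_{t,a+1}$. Hence the part $(By)_{<t}$ in the blocks $\nu<t$ is divisible by $p^{t+1}$. The definition of $A_t$ gives
$$A[:,J]\,y=A_t[:,J_t]\,y_t+A[:,J_{<t}]B_t^{-1}(By)_{<t}.$$
By (5), the last term vanishes modulo $p^{t+1}$. So
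$$p^{-t}A[I^*,J]\,y\equiv\bar A[I^*,J_t]\,Q_tM_t^aE_t\Gamma_t\pmod p .$$
Removing $\Gamma_t$ for all $a$ costs $\tilde O(mws^{\omega-1})$ steps, which is within $\tilde O(nw^{\omega-1})$. The third family follows by transposition. ∎

### 3.4 Algorithm for the Smith normal form

We scan the columns in windows of width $w\ge s$. While the pivot is empty, its Schur complement is $A$ itself, and we read it from the black-box.

**Algorithm 1.** Deterministic Smith decomposition over $\mathbb Z_{p^e}$.

*Input:* a black-box for $A\in\mathbb Z^{n\times n}$, a prime $p$, an exponent $e$, and sizes $s\le w\le n$.

*Output:* $r_0,\dots,r_{e-1}$ and unimodular $U,V$ with $AV=US$ over $\mathbb Z_{p^e}$.

1. Start with the empty pivot. For $t=0,\dots,e-1$, perform Steps 2 and 3.
2. Compute $B_t^{-1}A[I_{<t},:]$ and $A_t$ modulo $p^e$ by Lemma 13.
3. For each of the $\lceil n/w\rceil$ windows of input columns:
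   - (a) Compute these columns of $p^{-t}A_*\bmod p$ by Lemma 13. Use (F4) to find the rows $I^*$ and columns $J^*$ of a maximal nonsingular submatrix. If it is empty, pass to the next window.
   - (b) Replace $A$ by $\operatorname{diag}(A,p^tI_c)$, where $0\le c<s$ makes $|J^*|+c$ a multiple of $s$. Append the new indices to $I^*$ and $J^*$.
   - (c) Obtain the moments from Lemma 14 and Step 2, and extend the conditioner of $\Delta_t$ by Lemma 7. If $j_t=0$, take the first $s$ new pivots as the initial block and compute the moments directly from $A_t$.
   - (d) Append $I^*,J^*$ to $I_t,J_t$, and prepare the new pivot.
4. Perform Step 2 with $t=e$, and then discard all padding indices. Return $r_i=|J_i|$ and the following columns, in the order $J_0,\dots,J_{e-1}$ followed by the non-pivot indices.
   - For $c\in J_i$, the column of $V$ is the $c$th unit vector minus the vector $B_i^{-1}A[I_{<i},c]$ placed in the positions $J_{<i}$. The column of $U$ is any lift of $p^{-i}A_i[:,c]\bmod p^{e-i}$.
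   - For a non-pivot $c$, the column of $V$ is given by the same formula with $i=e$. The remaining columns of $U$ are the unit vectors of the non-pivot rows.

**Theorem 15.** *Let $p$ be prime and $e\ge1$. Let $A\in\mathbb Z^{n\times n}$ have a black-box of cost $\mu$ in the sense of Definition 2, where $n\le\mu\le n^{\omega-1}$. Then a Smith decomposition of $A$ over $\mathbb Z_{p^e}$ can be computed deterministically within the bound (1). In particular, a matrix given by $\tilde O(n)$ nonzero entries requires $\tilde O(e^5n^{\omega-\delta}\log p)$ bit operations.*

*Proof.* *Parameters.* Put $g=n^{\omega-1}/\mu$ and $\lambda=(\omega-1)^2+1$, and choose
$$s=\lceil n\,g^{-(\omega-1)/\lambda}\rceil,\qquad w=\lceil n\,g^{-(\omega-2)/\lambda}\rceil .$$

Suppose first that $e>g^{1/\lambda}$. We then write $A$ out, carry out (4) by $e$ rounds of dense elimination, and form the output as in Step 4. This takes $\tilde O(e^2n^\omega)$ steps, which is within (1) because $\tau\le1/\lambda$.

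Otherwise we run Algorithm 1. The padding adds at most $e\lceil n/w\rceil s=O(n)$ indices. So the black-box keeps cost $O(\mu)$, and $m=O(n/s)$ throughout. Since $g\le n^{\omega-2}$ and $(\omega-1)(\omega-2)/\lambda\le2/5$, we have $m=O(n^{2/5})$ and $s\ge n^{3/5}$. Thus $m\le s$, as Section 2 requires, except for bounded $n$, which we also treat densely.

*Correctness.* We show that the pivot stays graded. Suppose that $p^{-t}A_t$ is integral at the start of round $t$, as it is for $t=0$. Padding with $p^tI_c$ preserves this, and also preserves the conditions for earlier rounds.

The matrix $p^{-t}A_*\bmod p$ is the Schur complement of $\Delta_t$ in $p^{-t}A_t\bmod p$. The ordering found in Step 3(a) therefore provides the nonsingular leading submatrices that Lemma 7 needs. So the enlarged pivot is graded.

Once a window has been processed, its columns in $p^{-t}A_t\bmod p$ lie in the span of the columns $J_t$. At the end of the round this holds for all columns, and hence $A_{t+1}\equiv0\pmod{p^{t+1}}$. In particular, $A_e\equiv0\pmod{p^e}$.

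The padding is a direct summand whose rows and columns enter the pivot together. Discarding it therefore leaves the corresponding matrices for the original $A$. The matrix $V$ is integral by (5), and it is unitriangular up to a permutation. The product of $A$ with the column of $V$ for $c\in J_i$ is $A_i[:,c]$. For a non-pivot $c$, the product is $A_e[:,c]\equiv0$. Hence $AV=US$.

Order the rows of $U$ as $I_0,\dots,I_{e-1}$, followed by the rest. Modulo $p$, it is then block lower triangular with nonsingular diagonal blocks. So $U$ is unimodular.

*Cost.* Step 2 is performed $e+1$ times, and takes $\tilde O(e^4m^2n\mu)$ steps in all. There are $O(en/w)$ windows. By Lemmas 7, 12, 13 and 14 and by (F4), each takes
$$\tilde O(e^3m^2w\mu+e^4m^2s^\omega+nw^{\omega-1})$$
steps. The total is
$$\tilde O\Big(e^4\,n\mu\,\frac{n^2}{s^2}+e^5\,\frac nw\,n^2s^{\omega-2}+e\,n^2w^{\omega-2}\Big).$$
Apart from the powers of $e$, these three terms are $n^\omega$ times $g$ raised to the powers
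$$-1+\frac{2(\omega-1)}\lambda,\qquad\frac{(\omega-2)-(\omega-1)(\omega-2)}\lambda,\qquad-\frac{(\omega-2)^2}\lambda .$$
All three equal $-\tau$, which proves (1). For $\mu=\tilde O(n)$, the exponent of $n$ is $\omega-(\omega-2)\tau=\omega-\delta$. ∎

## 4 Conclusion

A Smith decomposition of a matrix over $\mathbb Z_{p^e}$ with $\tilde O(n)$ nonzero entries can be computed without randomness, in time polynomial in $e$ and with an exponent of $n$ below $\omega$. The saving is small, because each window of columns requires a fresh high-precision solve, and wider windows make the elimination more expensive. Updating that solve from one window to the next could improve the exponent. We have not determined whether a deterministic saving independent of $e$ is possible with nearly linear memory, or with a black-box available only modulo $p^e$.

## References

- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
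- R. Bitmead and B. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.* 34, 1980.
- A. Bostan, C.-P. Jeannerod, C. Mouilleron and É. Schost. On matrices with displacement structure: generalized operators and faster algorithms. *SIAM J. Matrix Anal. Appl.* 38, 2017. arXiv:1703.03734.
- S. Casacuberta and R. Kyng. Faster sparse matrix inversion and rank computation in finite fields. ITCS, 2022. arXiv:2106.09830.
- J. Dixon. Exact solution of linear equations using $p$-adic expansions. *Numer. Math.* 40, 1982.
- W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. ISSAC, 2007.
- M. Elsheikh, M. Giesbrecht, A. Novocin and B. D. Saunders. Fast computation of Smith forms of sparse matrices over local rings. ISSAC, 2012. arXiv:1201.5365.
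- M. Giesbrecht. Computing Smith forms modulo $p^2$ of sparse matrices faster than matrix multiplication. CASC, 2026. arXiv:2607.05800.
- P. Giorgi, C.-P. Jeannerod and G. Villard. On the complexity of polynomial matrix computations. ISSAC, 2003.
- O. Ibarra, S. Moran and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3, 1982.
- T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68, 1979.
- W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.
- G. Labahn, D. K. Choi and S. Cabay. The inverses of block Hankel and block Toeplitz matrices. *SIAM J. Comput.* 19, 1990.
- M. Morf. Doubling algorithms for Toeplitz and related equations. ICASSP, 1980.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
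- R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA, 2021.
- A. Storjohann. *Algorithms for Matrix Canonical Forms.* PhD thesis, ETH Zürich, 2000.
- D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inform. Theory* 32, 1986.
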